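# Social Welfare in Episodic Reinforcement Learning: The Price of Fairness Across Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret and $p$-mean regret treat every round of a learning process as a person, and they penalize an algorithm that sacrifices some people for the benefit of others. Their optimal rates are known for multi-armed bandits, where each person receives one decision. We study the case in which each person receives $H$ decisions, that is, one episode of an unknown Markov decision process with $S$ states, $A$ actions and $\sigma$-sub-Gaussian rewards.

We prove that the minimax Nash regret after $T$ episodes is $\widetilde\Theta\big(\min\{H,\sqrt{SAH^3/T}+SAH^3/T\}\big)$ for every $T$. It can therefore exceed the minimax average regret by a factor of $\sqrt H$, whereas the two agree in bandits up to logarithms. For $p=-q<0$, we determine the leading term, $\sqrt{(SAH^3+\sigma^2(SA)^qH^{\max\{2,q\}})/T}$, up to logarithmic factors. A cost exponential in $qH$ is unavoidable, but it can be confined to a term of order $1/T$. One algorithm attains all the upper bounds without knowing $p$. It combines the data-adaptive stopping rule of Sarkar, Pandey and Ray Chowdhury (2025) with a new exploration procedure.

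## 1 Introduction

A clinical trial serves a sequence of patients while it learns which treatment works. Average regret judges the trial by the arithmetic mean of the patients' expected outcomes, so it tolerates giving some patients no chance of benefit. Barman et al. (2023) proposed the geometric mean instead, which gives *Nash regret*. Krishna et al. (2025) extended this to power means of order $p\le1$, where a smaller $p$ expresses a stronger aversion to inequality.

Sarkar et al. (2025) showed that an ordinary optimistic algorithm can handle these objectives after a suitable first phase. They explore in randomly permuted blocks, which gives every round a share of the optimal reward. They stop once the data certify that the optimal reward exceeds the additive confidence width. From then on, an additive error is also a small relative error. Later work carried this idea to linear bandits (Sarkar et al., 2026a) and obtained the optimal multi-armed rate for $p<0$ (Sarkar et al., 2026b).

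Many treatments, however, consist of several decisions, each of which changes the patient's state. A patient is then an episode of a Markov decision process (MDP). The minimax average regret of this problem is $\widetilde\Theta(\min\{H,\sqrt{SAH^3/T}\})$ (Domingues et al., 2021; Zhang et al., 2025). To our knowledge, its Nash and $p$-mean regrets have not been determined.

The obstacle is the first phase. Uniform play secures a $1/A$ share of the optimum in a bandit, but only an $A^{-H}$ share in an MDP. With this share, the bandit argument loses a factor $\sqrt H$ in the leading term of the Nash regret, and a factor $A^{|p|H/2}$ for $p<0$. A better exploration distribution has to be learned, and the episodes spent learning it are patients too.

| Reference | Model | $p=0$ | $p=-q<0$, leading term |
|---|---|---|---|
| Barman et al. (2023) | $A$ arms | $\sqrt{A/T}$ | – |
| Sarkar et al. (2025) | $A$ arms | $\sigma\sqrt{A/T}$ | $\sigma\sqrt{A^{1+q}/T}$ |
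| Sarkar et al. (2026b) | $A$ arms | – | $\sigma\sqrt{A^{\max\{1,q\}}/T}$ |
| This paper | MDP | $\sqrt{\frac{SAH^3}{T}}+\frac{SAH^3}{T}$ | $\sqrt{\frac{SAH^3+\sigma^2(SA)^qH^{\max\{2,q\}}}{T}}$ |

*Table 1: Regret bounds without logarithmic factors. We prove matching lower bounds for the last row.*

Our contributions are as follows.

1. We give a two-phase algorithm, Welfarist-RL, that does not take $p$ as input. Its stopping rule reads only the total reward collected by a standard learner.

2. We design an exploration procedure that replaces uniform play. It escapes the exponentially small share after $\widetilde O(SAH^2/V^*)$ episodes, where $V^*$ is the optimal value. It then improves its share at the rate needed for every $p<0$.

3. (a) We determine the minimax Nash regret for all $T$, up to logarithmic factors. Bringing it below a small constant times $H$ takes $\widetilde\Theta(SAH^2)$ episodes, against $\widetilde\Theta(SAH)$ for average regret.

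   (b) We determine the leading term of the minimax $p$-mean regret for every $p<0$. Its dependence on $SA$ changes at $p=-1$, and its dependence on $H$ changes again at $p=-2$.

   (c) We show that the remaining cost is $A^{|p|H}/T$ up to polynomial factors. For bounded $|p|$, polynomially many episodes suffice exactly when $A^{|p|H}$ is polynomial.

Appendix A discusses related work and the sources of the techniques we use.

## 2 Preliminaries

An episodic MDP has $S$ states, $A\ge2$ actions, $H$ steps and a fixed initial state. A *triple* $z=(h,s,a)$ consists of a step, a state and an action. There are $k=SAH$ triples. At $z$, the learner observes $r(z)+\xi$ and, independently, moves to a state drawn from $P(\cdot\mid z)$. Both $P$ and $r$ are unknown. We assume that $r(z)\in[0,1]$ and that the noise satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, with a known $\sigma\in[0,1]$.

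**Remark 2.1.** The model includes rewards supported on $[0,1]$ and Gaussian rewards of unit variance. As in Sarkar et al. (2025), only the means have to be non-negative.

A *policy* $\pi$ assigns an action to every step and state. Let $d^\pi(z)$ be the probability that $\pi$ visits $z$, and let $V^\pi=\sum_z d^\pi(z)r(z)$. Fix an optimal policy $\pi^*$, with value $V^*\le H$. We assume $V^*>0$, since otherwise all regrets vanish.

Let $u_t\in[0,V^*]$ be the expected total reward in episode $t$, where the expectation covers all randomness. Define
$$
\mathrm{NR}_T=V^*-\Big(\prod_{t=1}^Tu_t\Big)^{1/T},\qquad \mathrm R^p_T=V^*-\Big(\frac1T\sum_{t=1}^Tu_t^p\Big)^{1/p},
$$
and put $\mathrm R^0_T=\mathrm{NR}_T$. The regret is non-increasing in $p$, and $\mathrm R^1_T$ is the average regret. For $p\in(0,1]$, the inequality $x^p\ge x$ on $[0,1]$ and Bernoulli's inequality give $\mathrm R^p_T\le\mathrm R^1_T/p$. We therefore study $p=-q\le0$.

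Throughout, $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants, and
$$
L=\lceil\log_2(2kT)\rceil,\qquad \Lambda=\lceil\log_2k\rceil+6,\qquad \Psi_q=(SA)^qH^{\max\{2,q\}}.
$$
We use the following guarantees for the optimistic algorithm MVP.

**Fact 2.2** (Zhang et al., 2025, Theorems 1 and 2). *Suppose that observed rewards lie in $[0,1]$. Run MVP for a given number $n$ of episodes. Let $\pi_1,\dots,\pi_n$ be its policies and let $\mathrm{Reg}=\sum_{i\le n}(V^*-V^{\pi_i})$.*

*(i) Given $\delta\in(0,1)$, it achieves $\mathrm{Reg}\lesssim\sqrt{SAH^3n\log^5(kn/\delta)}$ with probability at least $1-\delta$.*

*(ii) Without knowing $V^*$, it achieves $\mathbb E[\mathrm{Reg}]\lesssim\sqrt{SAH^2nV^*}\,\log^5(kn)$.*

## 3 Algorithm and Results

Welfarist-RL runs two components that share no data.

The *optimist* is MVP with clipped rewards and doubling restarts (Appendix B.1). Its regret scale is $\Gamma=C_0L^3\sqrt{SAH^3}$, where $C_0$ is a sufficiently large absolute constant.

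The *explorer* runs $\mathrm{Explore}(1),\mathrm{Explore}(2),\mathrm{Explore}(4),\dots$ in succession. The call $\mathrm{Explore}(n)$ uses exactly $n$ episodes and returns a random policy.

> **Algorithm 1: Welfarist-RL.** Input: $S,A,H,T,\sigma$.
>
> Start in Phase I. For blocks $b=1,2,\dots$ of four episodes each:
>
> 1. Slot 1 holds the optimist's next policy $\pi_b$. Slot 2 holds a uniform draw from $\pi_1,\dots,\pi_b$.
> 2. In Phase I, slot 3 holds the explorer's next policy. Slot 4 holds the output of its last completed call, or a uniformly random policy if $b=1$.
> 3. In Phase II, slots 3 and 4 hold copies of slot 2.
> 4. Play the four slots in a uniformly random order. Give the data from slot 1 to the optimist. In Phase I, give the data from slot 3 to the explorer.
> 5. Let $Y_b$ be the total unclipped reward observed in slot 1 so far. If $Y_b\ge3\Gamma\sqrt b$, move permanently to Phase II.

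**Phase I (Protected exploration).** Slots 1 and 3 gather information and may have value zero. Because of the random order, every episode receives slot 4 with probability $1/4$. The policy in that slot comes from Algorithm 2.

> **Algorithm 2: $\mathrm{Explore}(n)$.** If $n<4$, return a uniformly random policy. Otherwise put $m=n/4$ and proceed as follows. Unused episodes are played arbitrarily.
>
> 1. **Scout.** Run MVP, as in Fact 2.2(ii), for $m$ episodes, and report every reward to it as zero. Let $\pi^{\rm sc}$ be a uniform draw from its $m$ policies.
> 2. **Map.** Build a sub-stochastic kernel $\widehat P$ step by step, and write $\widehat d^\pi$ for visit probabilities under $\widehat P$. For $h=1,\dots,H-1$ and each triple $z$ at step $h$, play $\pi^z\in\arg\max_\pi\widehat d^\pi(z)$ for $N=\lfloor m/k\rfloor$ episodes. Among these episodes, let $N(z)$ count visits to $z$ and let $N(z,s')$ count transitions from $z$ to $s'$. With $n_0=2304H^2\Lambda$, set $\widehat P(s'\mid z)=N(z,s')/N(z)$ if $N(z,s')\ge n_0$, and $\widehat P(s'\mid z)=0$ otherwise.
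> 3. **Design.** Let $\kappa(z)=\max_\pi\widehat d^\pi(z)$ and $W(z)=\{2^{-i}\kappa(z):0\le i<\Lambda\}$. For a distribution $\nu$ on policies, write $\nu(z,w)=\nu\{\pi:\widehat d^\pi(z)\ge w\}$. Choose $\nu$ to maximize $\sum_{z:\kappa(z)>0}\sum_{w\in W(z)}\ln\nu(z,w)$.
> 4. **Test.** For each $j\in\{1,2,4,\dots,2^{\Lambda-1}\}$, draw $j$ policies independently from $\nu$ and play each for $\lfloor m/(\Lambda j)\rfloor$ episodes. Let $N'(z)$ and $\widehat r(z)$ be the pooled visit count and empirical mean reward. Set $\underline r(z)=\max\{0,\widehat r(z)-\sigma\sqrt{6\Lambda/N'(z)}\}$, with $\underline r(z)=0$ if $N'(z)=0$. Let $\widehat\pi\in\arg\max_\pi\sum_z\widehat d^\pi(z)\underline r(z)$.
> 5. **Return** each of the following with probability $1/4$: a uniformly random policy, $\pi^{\rm sc}$, a fresh draw from $\nu$, or $\widehat\pi$.

The design favors policies that visit a triple often, and it does not merely spread out the average number of visits. This matters when the budget is small. Measuring a few rewards accurately then yields positive lower confidence bounds, while measuring all rewards poorly may yield none.

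**Phase II (Optimism with replay).** The stopping rule certifies that the optimist's average error is at most $V^*/2$. A replayed policy now protects every episode, so the explorer is no longer needed.

**Theorem 3.1** (Nash regret). *On every MDP and for every $T$, Welfarist-RL satisfies*
$$
\mathrm{NR}_T\lesssim L^4\sqrt{\frac{SAH^3}{T}}+L^{11}\,\frac{SAH^3}{T}.
$$
*Conversely, let $S\ge4$ and $H\ge6$. For every $T$ and every algorithm, some MDP with deterministic rewards has*
$$
\mathrm{NR}_T\gtrsim\min\Big\{H,\ \sqrt{\frac{SAH^3}{T}}+\frac{SAH^3}{T}\Big\}.
$$

**Remark 3.2** (Comparison with average regret). Since $\mathrm{NR}_T\le H$ always holds, the two bounds match for all $T$ up to logarithmic factors. At $T=SAH^2$, MVP has average regret $\widetilde O(\sqrt H)$, while every algorithm has worst-case Nash regret $\Omega(H)$. The minimax rates for multi-armed and linear bandits show no such polynomial gap (Barman et al., 2023; Sarkar et al., 2026a).

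**Theorem 3.3** ($p$-mean regret). *For every $p=-q<0$, the same algorithm satisfies*
$$
\mathrm R^p_T\le\Lambda^{C(1+q)}\left(L^3\sqrt{\frac{SAH^3}{T}}+\sigma\sqrt{\frac{(SA)^qH^{\max\{2,q\}}}{T}}+\frac{A^{qH}\,S^3A^2H^6}{T}\right).
$$
*Conversely, for every algorithm, each of the following holds on some MDP.*

*(a) If $S\ge2$, then $\mathrm R^p_T\ge\dfrac{\min\{1,(A^{qH}-1)/T\}}{4\max\{1,q\}}$.*

*(b) Let $\Delta=\lceil\log_AS\rceil+2$. If $q\ge1$, $S\ge5$, $H\ge\Delta$ and $T\ge k^q$, then*
$$
\mathrm R^p_T\ge c_q\,\sigma\sqrt{\frac{(SA)^q(H/\Delta)^{\max\{2,q\}}}{T}},
$$
*where $c_q>0$ depends only on $q$. This holds even if $P$ is known.*

**Remark 3.4** (Tightness). The first term is necessary, up to logarithms, by Theorem 3.1 and monotonicity in $p$. The second is dominated by the first when $q\le1$, and is necessary by (b) when $q\ge1$. The third is dominated by the first once $T\ge S^5A^{2qH+3}H^9$. For such $T$ and fixed $q$, $\log T$ is at least of order $H$. It is therefore important that the second term carries no factor of $\log T$: it matches (b) up to powers of $\log(SAH)$ alone. For $S=H=1$ and constant $\sigma$, we recover the leading term of Sarkar et al. (2026b).

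**Remark 3.5** (How much fairness is affordable). Let $q$ be bounded and let $\varepsilon<1/(4\max\{1,q\})$. Regret $\varepsilon$ requires at least $A^{qH}-1$ episodes, and $A^{qH}\,\mathrm{poly}(S,A,H,1/\varepsilon)$ episodes suffice. Polynomial sample complexity is thus possible exactly when $q=O\big(\log(SAH/\varepsilon)/(H\log A)\big)$.

## 4 Proof Techniques

For the analysis, we continue the algorithm for $T$ complete blocks. We also let the explorer continue on imaginary episodes after Phase I ends. The explorer and the optimist are then independent processes.

Let $U_b$ be the expected average value of the four slots of block $b$. The random order gives $u_t=U_b$ for every episode $t$ in that block. Let $X_b$ be the expected value of the policy that the explorer offers for slot 4 of block $b$.

Let $\mathcal E$ be the event that, for all $b\le T$,
$$
\sum_{i\le b}(V^*-V^{\pi_i})\le\Gamma\sqrt b\qquad\text{and}\qquad\Big|Y_b-\sum_{i\le b}V^{\pi_i}\Big|\le\Gamma\sqrt b.
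$$
Appendix B.1 shows that $\Pr(\mathcal E)\ge1-1/(2T)$. Let $\tau$ be the first $b\le T$ at which the stopping condition holds, with $\tau=\infty$ if there is none. Put $b_*=4\Gamma^2/(V^*)^2$.

**Lemma 4.1** (Length of Phase I). *On $\mathcal E$, we have $\tau\ge b_*$ and $V^*\min\{\tau,T\}\le V^*+5\Gamma\sqrt T$.*

*Proof.* On $\mathcal E$, we have $bV^*-2\Gamma\sqrt b\le Y_b\le bV^*+\Gamma\sqrt b$. Stopping at $b$ therefore requires $bV^*\ge2\Gamma\sqrt b$, that is, $b\ge b_*$. The stopping condition holds whenever $b\ge x:=25\Gamma^2/(V^*)^2$. Hence $\min\{\tau,T\}\le1+\min\{x,T\}\le1+\sqrt{xT}$. ∎

The next lemma reduces both upper bounds to the quality of exploration.

**Lemma 4.2** (Reduction). *For $q\ge0$, let $\psi_q(x)=x^{-q}\ln(1/x)$. Then*
$$
\mathrm R^{-q}_T\le\frac{C\,16^q\,\Gamma}{\sqrt T}+\frac{4V^*}{T}\sum_{b\le T,\ b<b_*}\psi_q\Big(\frac{X_b}{8V^*}\Big).
$$

*Proof.* We first bound each $U_b$ from below. If $b<b_*$, then block $b$ lies in Phase I with probability at least $\Pr(\mathcal E)\ge1/2$. That event depends only on the optimist, so $U_b\ge X_b/8$. If $b\ge b_*$, then on $\mathcal E$ the policies $\pi_1,\dots,\pi_b$ have average value at least $V^*-\Gamma/\sqrt b\ge V^*/2$. Slot 2 then gives $U_b\ge V^*/16$.

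Next we bound the total loss. On $\mathcal E$, slot 1 loses at most $\Gamma\sqrt T$. The replay slots lose at most $3\sum_{b\le T}\Gamma/\sqrt b\le6\Gamma\sqrt T$ on average over their draws. The exploration slots lose at most $2V^*\min\{\tau,T\}$. The complement of $\mathcal E$ contributes at most $4HT/(2T)$ in expectation. By Lemma 4.1 and $H\le\Gamma$,
$$
\sum_{b\le T}(V^*-U_b)\lesssim\Gamma\sqrt T.\tag{1}
$$

Let $\varphi(x)=\int_x^1s^{-q-1}ds$ and $\Phi=\frac1T\sum_t\varphi(u_t/V^*)$. The welfare equals $V^*(1+q\Phi)^{-1/q}$ if $q>0$, and $V^*e^{-\Phi}$ if $q=0$. Both are at least $V^*(1-\Phi)$. Thus
$$
\mathrm R^{-q}_T\le V^*\Phi\le\frac{4V^*}{T}\sum_{b\le T}\varphi(U_b/V^*).
$$
For $b\ge b_*$, use $\varphi(x)\le16^{1+q}(1-x)$ on $[1/16,1]$, together with (1). For $b<b_*$, use that $\varphi$ is decreasing and $\varphi\le\psi_q$. ∎

Let $X(n)$ be the expected value of the output of $\mathrm{Explore}(n)$. For $b\ge2$, we have $X_b=X(n)$ for a power of two $n\in(b/4,b/2]$. Define the non-decreasing function
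$$
g(y)=\min\Big\{1,\ \frac{\max\{1,\sqrt y,\,y/H\}}{k}\Big\},\qquad g(\infty)=1.
$$

**Lemma 4.3** (Value of exploration). *There are thresholds $n_1=CL^{10}SAH^2/V^*$ and $n_2=C\Lambda S^3A^2H^5/V^*$ such that the following hold for every power of two $n\le T$.*

*(a) $X(n)\ge A^{-H}V^*/4$. The same bound holds for $X_1$.*

*(b) If $n\ge n_1$, then $X(n)\ge V^*/(4HT)$.*

*(c) If $n\ge n_2$, then $X(n)\gtrsim\Lambda^{-6}\,V^*\,g\big(n(V^*)^2/\sigma^2\big)$.*

The proof is in Appendix B.2. Both thresholds scale as $1/V^*$, while Phase I lasts for order $1/(V^*)^2$ blocks. The factor $V^*$ in Lemma 4.2 cancels the first scaling, and this is why the exponentially small share affects only a term of order $1/T$.

### 4.1 Proof of the Upper Bound in Theorem 3.1

Apply Lemma 4.2 with $q=0$. By Lemma 4.3(a), each summand with $b<4n_1$ is at most $\ln(32A^H)\lesssim HL$. These blocks contribute at most
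$$
C\,\frac{V^*n_1HL}{T}\lesssim L^{11}\frac{SAH^3}{T}.
$$
By Lemma 4.3(b), every other summand is at most $\ln(32HT)\lesssim L$. There are at most $\min\{b_*,T\}\le2\Gamma\sqrt T/V^*$ such summands, so they contribute $O(L\Gamma/\sqrt T)$. Substituting the value of $\Gamma$ finishes the proof. ∎

This argument does not use part (c). For Nash regret alone, one can omit steps 2–4 of Algorithm 2 and their two outputs. The resulting algorithm runs in polynomial time.

### 4.2 Proof of the Upper Bound in Theorem 3.3

Apply Lemma 4.2 again. By Lemma 4.3(a), the blocks $b<4n_2$ contribute at most
$$
C\,\frac{V^*n_2}{T}(32A^H)^qH\Lambda\ \lesssim\ 32^q\Lambda^2\,\frac{A^{qH}S^3A^2H^6}{T}.\tag{2}
$$
For the other blocks, put $y_b=b(V^*)^2/(4\sigma^2)$. Lemma 4.3(c) and $g\ge1/k$ bound the summand by $\Lambda^{C(1+q)}g(y_b)^{-q}$.

We have $g(y)=1$ for $y\ge kH$, and
$$
\int_0^{kH}g(y)^{-q}dy\le k^q+k^q\int_1^{H^2}y^{1-q/2}\,\frac{dy}{y}+(kH)^q\int_{H^2}^{kH}y^{1-q}\,\frac{dy}y\lesssim\Lambda(\Psi_q+SAH^2).
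$$
The last step bounds $y^{1-q/2}$ and $y^{1-q}$ by their larger endpoint values. Since $g^{-q}-1$ is non-negative and non-increasing, comparison with the integral gives
$$
\sum_{b<b_*}g(y_b)^{-q}\le b_*+\frac{4\sigma^2}{(V^*)^2}\int_0^{kH}g(y)^{-q}dy\lesssim\frac{\Gamma^2+\Lambda\sigma^2\Psi_q}{(V^*)^2}.
$$
These blocks thus contribute at most $Q/(V^*T)$, where $Q=\Lambda^{C(1+q)}(\Gamma^2+\sigma^2\Psi_q)$.

If $V^*\le\sqrt{Q/T}$, the claim follows from $\mathrm R^p_T\le V^*$. Otherwise $Q/(V^*T)\le\sqrt{Q/T}$, and we add (2) and the first term of Lemma 4.2. ∎

The lower bounds of both theorems are proved in Appendix B.3.

## 5 Conclusion

Exploring until additive error becomes relative error also works in reinforcement learning, provided that the exploration distribution is itself learned. This yields the minimax Nash regret for every number of episodes and the leading term of the $p$-mean regret for every $p<0$, both up to logarithmic factors.

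Two questions remain open for $p<0$. We have not determined the polynomial that multiplies $A^{|p|H}/T$. In addition, the design step optimizes over distributions on all $A^{SH}$ policies, and we do not know whether a polynomial-time algorithm attains the same leading term.

# Appendix

Appendix A reviews related work. Appendix B contains the deferred proofs, and Appendix C collects the standard tools they use.

## A Related Works

**Welfare across rounds.** Besides the papers in Table 1, Sawarni et al. (2023) and Sarkar et al. (2026a) treat linear bandits. Ghosh (2026) studies a trajectory-wise variant of Nash regret in multi-armed bandits. Our two-phase structure, permuted blocks and stopping scale $1/(V^*)^2$ come from Sarkar et al. (2025). Barman et al. (2023) had used an adaptive first phase on a different scale. Pairing a risky slot with a protective one, and exploring with unequal sample sizes, appear in Sarkar et al. (2026b). Theorem 3.3(b) embeds their hidden-arm instances in an MDP.

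**Fairness in reinforcement learning.** Mandal and Gan (2022) and Cousins et al. (2024) maximize the welfare of a fixed set of beneficiaries who share each trajectory. Here each episode is a different beneficiary. Jabbari et al. (2017) prove an exponential lower bound for another notion, meritocratic fairness between actions.

**Other related work.** Several ingredients of Algorithm 2 have precedents.

- Jin et al. (2020) use value-dependent regret bounds to obtain coverage.
- Running a learner on uninformative rewards is a device in the learnability results of Hanneke and Wang (2024) and Chen et al. (2024).
- Discarding rare transitions to obtain multiplicative accuracy follows Qiao et al. (2022).
- Li et al. (2024) use a logarithmic design on mean visit probabilities. We apply such a design to threshold events.
- Random subsets of doubling sizes appear in Katz-Samuels and Jamieson (2020).

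## B Missing Proofs

### B.1 Probability of the Good Event $\mathcal E$

Let $\beta=2\sqrt L$. The optimist clips each reward to $[-\beta,1+\beta]$ and maps this interval affinely onto $[0,1]$. It feeds the results to fresh runs of MVP of lengths $1,2,4,\dots$, each with $\delta=1/(4TL)$.

Clipping changes a mean reward by at most
$$
\mathbb E(|\xi|-\beta)_+\le2\int_\beta^\infty e^{-x^2/2}dx\le\frac1{kT}.
$$
It therefore changes each policy's value by at most $1/T$. The affine map divides all value gaps by $1+2\beta$.

At most $L$ runs start within $T$ episodes, and those that start by episode $b$ have length at most $b$. Gaps are non-negative, so the regret of a prefix of a run is at most that of the whole run. By Fact 2.2(i), with probability at least $1-1/(4T)$, for all $b\le T$,
$$
\sum_{i\le b}(V^*-V^{\pi_i})\le\frac{2b}{T}+C(1+2\beta)L^{5/2}\sum_{2^j\le b}\sqrt{SAH^32^j}\le\Gamma\sqrt b.
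$$

The observed return of episode $i$ minus $V^{\pi_i}$ is a sum of two conditionally centered variables. One ranges over an interval of length $H$. The other is the total noise, which is $\sqrt H$-sub-Gaussian. By Cauchy–Schwarz, their sum is conditionally $2H$-sub-Gaussian. Azuma's inequality and a union bound give
$$
\Big|Y_b-\sum_{i\le b}V^{\pi_i}\Big|\le CH\sqrt{bL}\le\Gamma\sqrt b\quad\text{for all }b\le T,
$$
with probability at least $1-1/(4T)$. ∎

### B.2 Proofs of the Exploration Guarantees

**Proof of Lemma 4.3(a).** A uniformly random policy takes an independent uniform action at each step. It follows each trajectory of $\pi^*$ with $A^{-H}$ times the probability that $\pi^*$ does. Mean rewards are non-negative, so its expected value is at least $A^{-H}V^*$. It is returned with probability at least $1/4$. ∎

**Proof of Lemma 4.3(b).** Let $Z_+=\{z:r(z)\ge V^*/(2H)\}$, and let $f(\pi)$ be the probability that $\pi$ visits $Z_+$. Consider the auxiliary MDP with kernel $P$ and deterministic rewards $r(z)\mathbf 1\{z\in Z_+\}$. Its optimal value $V'$ is at least $V^*/2$, and a policy $\pi$ has value at most $Hf(\pi)$ in it.

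Run MVP on the auxiliary MDP for $m$ episodes, with policies $\pi'_1,\dots,\pi'_m$. For $n\ge n_1$, Fact 2.2(ii) bounds its expected regret by $mV'/8$. By Markov's inequality, with probability at least $3/4$ these policies have total value at least $mV'/2\ge2H$. In that case $\sum_if(\pi'_i)\ge2$.

Since $(1-x)e^x\le1$, the process
$$
\mathbf 1\{Z_+\text{ is not visited in episodes }1,\dots,i\}\cdot\exp\Big(\sum_{j\le i}f(\pi'_j)\Big)
$$
is a supermartingale that starts at 1. Hence the run visits $Z_+$ with probability at least $3/4-e^{-2}>1/2$.

Until its first visit to $Z_+$, this run sees only zero rewards, exactly as the scout does. So the scout also visits $Z_+$ with probability above $1/2$. A union bound over its episodes gives $\mathbb Ef(\pi^{\rm sc})\ge1/(2m)$. In the true MDP, $V^\pi\ge f(\pi)V^*/(2H)$. Therefore $\mathbb EV^{\pi^{\rm sc}}\ge V^*/(4Hm)\ge V^*/(HT)$, and $\pi^{\rm sc}$ is returned with probability $1/4$. ∎

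Part (c) needs two supporting lemmas.

**Lemma B.1** (Accuracy of the map). *If $n\ge n_2$, then with probability at least $1/2$,*
$$
\widehat d^\pi(z)\le2d^\pi(z)\ \text{ for all }\pi,z,\qquad\text{and}\qquad\sum_z\widehat d^{\pi^*}(z)r(z)\ge V^*/4.\tag{3}
$$

*Proof.* There are at most $2k^2$ counts $N(z)$ and $N(z,s')$. Given the data from earlier steps, each is binomial with some mean $\mu$. By Lemma C.1 and a union bound, with probability at least $1-4k^2e^{-2\Lambda}\ge1/2$, every count satisfies both of the following:

- If $\mu\ge n_0/6$, the count is within $\mu/(8H)$ of $\mu$.
- If $\mu<n_0/6$, the count is below $n_0$.

Assume this event. Call a transition $(z,s')$ *kept* if $N(z,s')\ge n_0$, and *dropped* otherwise.

For a kept transition, both $N(z,s')$ and $N(z)$ are at least $n_0$, so both are accurate. Thus $\widehat P(s'\mid z)$ and $P(s'\mid z)$ agree within a factor $\frac{8H+1}{8H-1}$, whose $H$-th power is at most $e^{2/7}<2$. Let $\widetilde d^\pi(z)\le d^\pi(z)$ be the probability of reaching $z$ through kept transitions only. Summing over paths gives $\widetilde d^\pi/2\le\widehat d^\pi\le2\widetilde d^\pi$. This proves the first claim.

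For a dropped transition, the mean $Nd^{\pi^z}(z)P(s'\mid z)$ is at most $2n_0$. Moreover,
$$
\widetilde d^{\pi^*}(z)\le2\widehat d^{\pi^*}(z)\le2\widehat d^{\pi^z}(z)\le4d^{\pi^z}(z).
$$
Splitting according to the first dropped transition, the probability that $\pi^*$ uses one is
$$
\sum_{(z,s')\text{ dropped}}\widetilde d^{\pi^*}(z)P(s'\mid z)\le\frac{8kSn_0}{N}\le\frac{V^*}{2H},
$$
where the last step uses $n\ge n_2$. Hence $\sum_z\widetilde d^{\pi^*}(z)r(z)\ge V^*/2$, and the second claim follows. ∎

**Lemma B.2** (Coverage of the design). *For every policy $\pi$,*
$$
\sum_{z:\kappa(z)>0}\ \sum_{w\in W(z)}\frac{\mathbf 1\{\widehat d^\pi(z)\ge w\}}{\nu(z,w)}\le k\Lambda.
$$

*Proof.* The objective is finite at the uniform distribution, so all $\nu(z,w)$ are positive at a maximizer. The derivative from $\nu$ toward the point mass on $\pi$ is non-positive. It equals the left side minus the number of pairs $(z,w)$, and there are at most $k\Lambda$ pairs. ∎

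**Proof of Lemma 4.3(c).** Condition on a map that satisfies (3). Values are non-negative, so this costs only a factor of 2. Write $y=n(V^*)^2/\sigma^2$.

*Step 1: triples with comparable contributions.* Let $c(z)=\widehat d^{\pi^*}(z)r(z)$. The triples with $c(z)\ge V^*/(8k)$ contribute at least $V^*/8$ in total. By (3), $c(z)\le\kappa(z)r(z)\le2V^*$, so their contributions lie in at most $\Lambda$ dyadic intervals. Hence there are $\gamma\ge V^*/(8k)$ and a set $Z_0$ of $M\ge1$ triples such that
$$
\gamma\le c(z)<2\gamma\ \text{ on }Z_0,\qquad M\gamma\ge\frac{V^*}{16\Lambda}.\tag{4}
$$
For $z\in Z_0$, we have $\widehat d^{\pi^*}(z)/\kappa(z)\ge c(z)/(2V^*)\ge1/(16k)$. So some $w_z\in W(z)$ satisfies $w_z\le\widehat d^{\pi^*}(z)<2w_z$. In particular, $w_zr(z)\ge\gamma/2$.

Lemma B.2 gives $\sum_{Z_0}1/\nu(z,w_z)\le k\Lambda$. Since $\widehat P$ is sub-stochastic, $w_z\le1$ and $\sum_{Z_0}w_z\le H$. Put $B=\min\{M,H\}$. Applying Markov's inequality to both sums, we find $Z_1\subseteq Z_0$ with $|Z_1|\ge M/2$ on which
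$$
\nu(z,w_z)\ge\alpha:=\frac{M}{4k\Lambda}\qquad\text{and}\qquad w_z\le\frac{4B}{M}.
$$

*Step 2: a fresh draw from the design.* By (3),
$$
\mathbb E_{\pi\sim\nu}V^\pi\ge\frac12\sum_{z\in Z_1}\alpha\,w_zr(z)\ge\frac{M\gamma}{32\Lambda}\cdot\frac Mk.\tag{5}
$$

*Step 3: the length of a test.* Put $v_z=1+96\sigma^2\Lambda/r(z)^2$ and $\ell=\max_{z\in Z_1}\lceil16v_z/w_z\rceil$. On $Z_1$,
$$
\frac1{w_z}\le\frac2\gamma,\qquad\frac1{w_zr(z)^2}=\frac{w_z}{(w_zr(z))^2}\le\frac{16B}{M\gamma^2}.
$$
Together with (4), these give $\ell/M\lesssim\Lambda/V^*+\sigma^2\Lambda^3B/(V^*)^2$. Since $n\ge n_2$ implies $nV^*\ge k$, we obtain
$$
\frac{mM}{\ell}\gtrsim\Lambda^{-3}\min\{k,\ y/B\}.\tag{6}
$$

The test chooses its policies without looking at rewards. Given its state-action trajectories, the noise variables are therefore independent and $\sigma$-sub-Gaussian. Let $\mathcal G$ be the event that $|\widehat r(z)-r(z)|\le\sigma\sqrt{6\Lambda/N'(z)}$ for all visited $z$. Then
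$$
\Pr(\mathcal G^c)\le2ke^{-3\Lambda}\le\frac1{32k\Lambda}\le\frac\alpha8.
$$
On $\mathcal G$, we have $0\le\underline r\le r$, and $\underline r(z)\ge r(z)/2$ whenever $N'(z)\ge v_z$.

*Step 4: the tested policy.* Suppose that $m\ge\Lambda\ell$. Let $j$ be the largest batch size in the test with $j\le m/(\Lambda\ell)$. Then $j\ge\min\{k,m/(2\Lambda\ell)\}$, and each policy in this batch is played at least $\ell$ times.

Fix $z\in Z_1$. With probability at least $\alpha$, a policy in the batch has $\widehat d^\pi(z)\ge w_z$, and hence $d^\pi(z)\ge w_z/2$. Its number of visits to $z$ is then binomial with mean at least $8v_z$. By Chebyshev's inequality, this number is at least $v_z$ with probability at least $1/2$. The $j$ trials are independent, so
$$
\Pr\big(N'(z)\ge v_z,\ \mathcal G\big)\ge1-(1-\alpha/2)^j-\alpha/8\ge\tfrac14\min\{1,j\alpha/2\}.
$$
On $\mathcal G$, property (3) and the choice of $\widehat\pi$ give
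$$
V^{\widehat\pi}\ge\frac12\sum_z\widehat d^{\widehat\pi}(z)\underline r(z)\ge\frac12\sum_z\widehat d^{\pi^*}(z)\underline r(z)\ge\frac\gamma4\,\big|\{z\in Z_1:N'(z)\ge v_z\}\big|.
$$
Taking expectations,
$$
\mathbb EV^{\widehat\pi}\gtrsim\frac{M\gamma}{\Lambda^2}\min\Big\{1,\frac{mM}{k\ell}\Big\}.\tag{7}
$$
If instead $m<\Lambda\ell$, the right side of (5) is already at least a constant times the right side of (7).

*Step 5: combining the bounds.* The fresh draw and $\widehat\pi$ are each returned with probability $1/4$. By (4)–(7), the output has expected value at least a constant times
$$
\frac{V^*}{\Lambda^6}\min\Big\{1,\frac{\max\{M,\,y/B\}}{k}\Big\}.
$$
Finally, $\max\{M,y/B\}=\max\{M,\,y/M,\,y/H\}\ge\max\{1,\sqrt y,\,y/H\}$. ∎

### B.3 Proofs of the Lower Bounds

In this section the learner may choose each action using all past observations and a random seed. Each construction draws an MDP from a finite family with a common value $V^*$. Let $\bar u_t$ be the average of $u_t$ over this draw. Power means of order $p\le1$ are concave, so some member of the family has regret at least $V^*$ minus the $p$-mean of $(\bar u_1,\dots,\bar u_T)$. It thus suffices to bound $\bar u_t$ from above.

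**Proof of the lower bound in Theorem 3.1.** Let $D=\lfloor H/3\rfloor\ge2$ and $H'=H-D-1\ge H/3$. We prove the two terms separately and take the larger.

*The term $SAH^3/T$.* There are $S'=S-1\ge3$ live states and one absorbing dead state. Step 1 leads to a uniformly random live state. For $2\le h\le D+1$ and live $s$, the *cell* $(h,s)$ has one correct action, drawn uniformly and independently of the other cells. The correct action leads to a uniformly random live state, and every other action leads to the dead state. In the last $H'$ steps, the state stays fixed and live states pay 1. All other rewards are zero, so $V^*=H'$.

Given any history, the correct actions are independent. Each is either known or uniform over the actions not yet tried in its cell. Call a cell *closed* if its correct action has not been played and it has seen fewer than $A/4$ wrong plays. Call it *open* otherwise. A play at a closed cell is correct with conditional probability at most $\eta=\min\{1/2,4/(3A)\}$.

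Let $N_+$ and $N_-$ count the correct and wrong plays at closed cells in the first $n=t-1$ episodes. Since $\frac32\eta+(1-\eta)^2\le1$, the quantity $(3/2)^{N_+}(1-\eta)^{N_-}$ evolves as a supermartingale. Each episode has at most one wrong play, so
$$
\mathbb E(3/2)^{N_+}\le(1-\eta)^{-n}\le e^{8n/(3A)}.
$$
As $S'\ln(3/2)\ge1$, Jensen's inequality yields $\mathbb Ee^{N_+/S'}\le e^{7n/(S'A)}$.

Let $O_h$ be the number of open cells at step $h$ when episode $t$ begins. Then $\sum_hO_h\le N_++4n/A$. A learner that is alive at step $h$ of this episode is in a uniformly random cell. It survives that step with conditional probability at most $\frac12(1+O_h/S')\le\frac12e^{O_h/S'}$. Multiplying over the $D$ steps and taking expectations,
$$
\frac{\bar u_t}{V^*}\le2^{-D}\exp\Big(\frac{11(t-1)}{S'A}\Big).
$$
This is at most $e^{-D/3}$ whenever $t-1\le S'AD/33$. Therefore some instance has
$$
\mathrm{NR}_T\ge H'\Big(1-\exp\Big(-\min\Big\{\frac D3,\frac{S'AD^2}{99T}\Big\}\Big)\Big)\gtrsim\min\Big\{H,\frac{SAH^3}T\Big\}.
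$$

*The term $\sqrt{SAH^3/T}$.* This is the known bound for average regret. We include a version of the construction of Domingues et al. (2021) that covers our full parameter range.

There are $S-2$ contexts and two absorbing states, good and bad. Step 1 leads to a uniformly random context. At steps $2,\dots,D+1$, action 1 stays in the context. Every other action exits, to the good state with probability $1/2$ and otherwise to the bad state. After these steps, contexts are absorbing.

Each context thus has $K=D(A-1)\ge2$ exits. One of them, chosen uniformly and independently for each context, has probability $1/2+\epsilon$ instead, where $\epsilon=\frac1{20}\min\{1,\sqrt{(S-2)K/T}\}$. The only rewards are 1 per step in the good state during the last $H'$ steps.

Fix an episode $t$, a context, and the special exits of the other contexts. Let $\mathbb P_i$ be the law of the seed and the first $t-1$ episodes when exit $i$ is special. Let $\mathbb P_0$ be this law when no exit of the context is special. The context is drawn at most $T/(S-2)$ times in expectation, and $\mathrm{kl}(\frac12,\frac12+\epsilon)\le4\epsilon^2$. The chain rule gives
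$$
\frac1K\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{4\epsilon^2T}{(S-2)K}\le\frac1{100}.
$$
Waiting reveals nothing, so the seed and the history determine which exit, if any, the learner would take in this context. By Lemma C.2, it takes the special exit with average probability at most $(2^{-1/2}+0.1)^2<2/3$. Hence $V^*-\bar u_t\ge H'\epsilon/3$ for all $t$. Some instance therefore has $\mathrm{NR}_T\gtrsim\min\{H,\sqrt{SAH^3/T}\}$. ∎

**Proof of Theorem 3.3(a).** Use one live state, which is the initial state, and one absorbing dead state. Each step has an independent uniformly random correct action, and every other action leads to the dead state. The only reward is 1, for the correct action in the live state at step $H$. Then $V^*=1$ and $\bar u_1=A^{-H}$.

With $x=(A^{qH}-1)/T$, the regret is at least $1-(1+x)^{-1/q}$. The claim follows from the inequalities $1-e^{-a}\ge\frac12\min\{1,a\}$ and $\ln(1+x)\ge\frac12\min\{1,x\}$. ∎

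**Proof of Theorem 3.3(b).** Assume $\sigma>0$, since the claim is otherwise trivial. The states are an initial hub, an absorbing dead state and $S-2$ inner states. Divide the first $J\Delta$ steps into $J=\lfloor H/\Delta\rfloor$ stages.

In the first step of a stage, a learner at the hub either skips the stage and stays at the hub, or enters a fixed inner state. The next $\lceil\log_AS\rceil$ steps have deterministic transitions that let it reach any inner state. In the last step it plays one of $(S-2)A$ state-action pairs, which we call the *options* of the stage. We use two families.

- In family I, playing an option returns the learner to the hub. The options of each stage form a group. There are $G=J$ groups of size $K=(S-2)A$.
- In family II, playing an option leads to the dead state. All options form one group, so $G=1$ and $K=J(S-2)A$.

In both families, $6\le K\le k$, and an episode plays at most one option of each group. Put $n=\lceil T(3/K)^q\rceil\le T$ and $\rho=\sigma/\sqrt n\le1$. In each group, independently, one uniformly random option has mean reward $\rho$. All other means are zero, and the noise is $\mathcal N(0,\sigma^2)$. Thus $V^*=G\rho$.

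Fix $t\le n$, a group, and the special options of the other groups. Let $\mathbb P_i$ be the law of the first $t$ episodes when option $i$ is special, and let $\mathbb P_0$ be the law when no option of the group is special. Then $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le t\rho^2/(2\sigma^2)\le1/2$. By Lemma C.2, episode $t$ plays the special option with average probability at most $(1+2^{-1/2})^2/K\le3/K$. Hence $\bar u_t\le3V^*/K$ for $t\le n$, and
$$
\frac1T\sum_{t=1}^T\Big(\frac{\bar u_t}{V^*}\Big)^{-q}\ge1+\frac nT\big((K/3)^q-1\big)\ge2-(3/K)^q\ge\frac32.
$$
Since $T\ge K^q$, we have $n\le2T(3/K)^q$. Some instance therefore has
$$
\mathrm R^p_T\ge V^*\big(1-(2/3)^{1/q}\big)\ge\frac{G\rho}{3q}\ge\frac{\sigma}{3q}\sqrt{\frac{G^2(K/3)^q}{2T}}.
$$
The product $G^2K^q$ equals $J^2((S-2)A)^q$ in family I and $J^q((S-2)A)^q$ in family II. Take the larger one, and use $J\ge H/(2\Delta)$ and $S-2\ge S/2$. ∎

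## C Auxiliary Lemmas

**Lemma C.1** (Chernoff bounds). *Let $X$ be binomial with mean $\mu$. For $\epsilon\in(0,1]$, we have $\Pr(|X-\mu|\ge\epsilon\mu)\le2e^{-\epsilon^2\mu/3}$. For $x\ge6\mu$, we have $\Pr(X\ge x)\le2^{-x}$.*

These bounds are standard; see Mitzenmacher and Upfal (2005, Chapter 4).

**Lemma C.2** (Finding a hidden option). *Let $\mathbb P_0,\dots,\mathbb P_K$ be probability measures and let $E_1,\dots,E_K$ be disjoint events. Then*
$$
\Big(\frac1K\sum_{i=1}^K\mathbb P_i(E_i)\Big)^{1/2}\le\frac1{\sqrt K}+\Big(\frac1K\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\Big)^{1/2}.
$$

*Proof.* By data processing and the comparison between Hellinger distance and relative entropy,
$$
\big(\sqrt{\mathbb P_i(E_i)}-\sqrt{\mathbb P_0(E_i)}\big)^2\le\int\big(\sqrt{d\mathbb P_i}-\sqrt{d\mathbb P_0}\big)^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i).
$$
Apply the triangle inequality in $\mathbb R^K$ and use $\sum_i\mathbb P_0(E_i)\le1$. ∎

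## References

- S. Barman, A. Khan, A. Maiti and A. Sawarni (2023). Fairness and welfare quantification for regret in multi-armed bandits. AAAI. arXiv:2205.13930.
- F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.
- C. Cousins, K. Asadi, E. Lobo and M. L. Littman (2024). On welfare-centric fair reinforcement learning. RLC.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT.
- A. Ghosh (2026). Nash social welfare for multi armed bandits: Trajectory-wise expected and high probability regret. arXiv:2610.07737.
- S. Hanneke and K. Wang (2024). A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.
- S. Jabbari, M. Joseph, M. Kearns, J. Morgenstern and A. Roth (2017). Fairness in reinforcement learning. ICML.
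- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu (2020). Reward-free exploration for reinforcement learning. ICML. arXiv:2002.02794.
- J. Katz-Samuels and K. Jamieson (2020). The true sample complexity of identifying good arms. AISTATS.
- A. Krishna, P. G. John, A. Barik and V. Y. F. Tan (2025). $p$-mean regret for stochastic bandits. AAAI. arXiv:2412.10751.
- G. Li, Y. Yan, Y. Chen and J. Fan (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT.
- D. Mandal and J. Gan (2022). Socially fair reinforcement learning. arXiv:2208.12584.
- M. Mitzenmacher and E. Upfal (2005). *Probability and Computing.* Cambridge University Press.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. ICML.
- D. Sarkar, N. Pandey and S. Ray Chowdhury (2025). Revisiting social welfare in bandits: UCB is (nearly) all you need. arXiv:2510.21312.
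- D. Sarkar, N. Pandey and S. Ray Chowdhury (2026a). Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969.
- D. Sarkar, S. Dutta and S. Ray Chowdhury (2026b). Price of fairness in bandits: A tight minimax characterization. arXiv:2607.13402.
- A. Sawarni, S. Pal and S. Barman (2023). Nash regret guarantees for linear bandits. NeurIPS.
- Z. Zhang, Y. Chen, J. D. Lee and S. S. Du (2025). Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, April 2025 revision.
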